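\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist[itemize]{label=--}

\newcommand{\N}{\mathbb{N}}
\newcommand{\clique}{\mathsf{CLIQUE}}
\newcommand{\nclique}{\mathsf{NCLIQUE}}

\title{\bfseries Short proofs of the time hierarchy theorems\\
for the congested clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Korhonen and Suomela proved that the \emph{congested clique} solves strictly
more decision problems in $O(T(n))$ rounds than in $O(S(n))$ rounds, for all
computable $S$ and $T$ with $S(n)=o(T(n))$ and $T(n)=O(n/\log n)$. We give
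simpler, self-contained proofs of this theorem and of its nondeterministic
strengthening, for the same range of $S$ and $T$:
\begin{itemize}
\item \emph{Time hierarchy:} Adding one graph to a problem costs at most one
round, so no complexity between zero and the maximum is skipped. This idea is
borrowed from circuit complexity. For messages of exactly
$\lceil\log_2 n\rceil$ bits, it makes the hierarchy precise to a single round.
\item \emph{Nondeterminism:} The graphs that a nondeterministic algorithm
accepts are determined by its accepting local views. Counting the views
separates deterministic time $T$ from nondeterministic time $S$, with no need
to shorten certificates or to count protocols.
\end{itemize}
\end{abstract}

\section{Introduction}

\paragraph{The congested clique.}
In the congested clique, an $n$-node graph is distributed over $n$ computers,
each of which holds one row of the adjacency matrix. In a round, every pair of
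computers can exchange $O(\log n)$ bits. Superconstant lower bounds for
explicit decision problems in this model would give new lower bounds for
circuits~\cite{DKO}.

\paragraph{The hierarchy theorems.}
Korhonen and Suomela~\cite{KS} showed that one can nevertheless separate the
complexity classes of the model. Let $\clique(T(n))$ and $\nclique(T(n))$
consist of the decision problems with $O(T(n))$-round deterministic and
nondeterministic algorithms, respectively. For computable $S$ and $T$ with
$S(n)=o(T(n))$ and $T(n)=O(n/\log n)$, their Theorems~2 and~4 state that
\[
\clique(S(n))\subsetneq\clique(T(n))
\qquad\text{and}\qquad
\clique(T(n))\not\subseteq\nclique(S(n))\,.
\]
We prove both statements from the definitions. The two proofs can be read
independently.

\subsection{Results: time hierarchy}

The proof in~\cite{KS} builds a matching pair of bounds for each $T$. It
distributes the edges among the nodes as private input bits and keeps
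$T(n)\log n$ bits per node. A protocol-counting lemma of Applebaum et
al.~\cite{AKPR} then supplies a function of these bits that needs more than
$T(n)/2$ rounds, and a broadcast algorithm computes that function in $T(n)$
rounds.

Our proof has no such pair of bounds, and no private or truncated inputs. The
nodes can test in one round whether the input equals a given graph. Hence, if
we grow a hardest problem from the empty set one graph at a time, its
complexity passes through \emph{every} integer on the way. Counting is needed
only to see that the hardest problem takes $\Omega(n/\log n)$ rounds, and this
estimate involves neither $S$ nor $T$.

The conclusion is also sharper. Fix the message size at
$\lceil\log_2 n\rceil$ bits and, as in~\cite{KS}, let every node output the
answer. Then every computable function that does not exceed the complexity of
the hardest problem is the exact round complexity of some decision problem
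(Theorem~\ref{thm:det}).

\subsection{Results: nondeterminism}

Certificates can be arbitrarily long, so nondeterministic protocols cannot be
counted as they stand. In~\cite{KS}, a normal form theorem first converts the
algorithm into one with short certificates. The certificates are then treated
as additional input bits, and the counting lemma is applied with new
parameters.

We count only what a node can see on its links, which we call a \emph{view}.
The set of accepting views determines the set of accepted graphs, whatever the
certificates are. For an $o(T(n))$-round algorithm there are fewer views than
there are values of a block of the adjacency matrix that can be broadcast in
$T(n)$ rounds, provided that $T(n)=O(n/\log n)$ and $n$ is large. For
computable $T$, this comparison gives the separation (Theorem~\ref{thm:nondet}).

\section{Related work}

\paragraph{Complexity theory for the congested clique.}
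The closest work is~\cite{KS}, and we know of no other proof of its hierarchy
theorems. We take from it the way to make a construction uniform: all nodes
find the same lexicographically first object by exhaustive search. The
existence of hard functions in the congested clique was shown by Drucker et
al.~\cite{DKO} and Applebaum et al.~\cite{AKPR}, by counting in the manner of
Shannon~\cite{Shannon}. Lemma~\ref{lem:hard} is a basic instance of their
argument, which we prove in full. For the weaker broadcast model, Chen and
Grossman~\cite{CG} give an average-case hierarchy.

\paragraph{Hierarchies for circuits.}
Changing a function on one input at a time is a known way to prove the circuit
size hierarchy; Jukna~\cite{Jukna} presents this argument and attributes it to
Trevisan. Gaps in circuit and formula size were studied earlier by Paterson and
Wegener~\cite{PW}. Our contribution in Section~\ref{sec:det} is to bring the
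argument to the congested clique, where a step costs just one round and so
leaves no gap at all.

\paragraph{Nondeterminism and alternation.}
Lemma~\ref{lem:views} rests on the standard cut-and-paste property of
communication protocols~\cite{KN}: local executions that agree on all messages
form a global execution. The same property underlies the normal form and the
edge labelling problems of~\cite[Sections~5.2 and~6.1]{KS}. Our simplification
is to count the sets of views directly, without turning them back into
algorithms. In a related setting, Feuilloley et al.~\cite{FFH} use counting to
find a computable language outside the hierarchy of local decision.

\section{Preliminaries}

\paragraph{The congested clique.}
All graphs are simple and undirected, with node set $\{1,\dots,n\}$ for some
$n\ge2$. Node $v$ initially knows $n$, $v$ and the vector
$x_v\in\{0,1\}^{n-1}$ of its adjacencies in the input graph $G$. All nodes run
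the same algorithm, and local computation is free. In each round, every node
sends a message of its choice to each other node. Messages have exactly
\[ b=\lceil\log_2 n\rceil \]
bits; allowing $O(\log n)$ bits changes running times by at most a constant
factor. A node that has finished is regarded as sending zeros, so an execution
can always be padded with idle rounds.

\paragraph{Decision problems.}
A \emph{decision problem} is a computable set $L$ of graphs, which need not be
closed under isomorphism. We write $L_n$ for the set of its $n$-node members.
An algorithm \emph{solves} $L$ if every node outputs $1$ when $G\in L$ and
every node outputs $0$ when $G\notin L$.

\paragraph{Deterministic complexity classes.}
A problem is in $\clique(T(n))$ if some algorithm solves it in $O(T(n))$
rounds. By $S(n)=o(T(n))$ we mean that $S(n)/T(n)\to0$; in particular,
$T(n)\ge1$ for large $n$. Our algorithms will take at most $T(n)$ rounds, so
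the separations also hold if the classes are defined without the
$O$-notation. We will not need $S$ to be computable.

\paragraph{Protocols.}
For a fixed $n$, a \emph{$t$-round protocol} is a lookup table. An index
consists of a node $v$, a vector $x_v$, and the messages received by $v$ in the
first $i$ rounds, for some $0\le i\le t$. The entry gives the next $n-1$
messages of $v$ if $i<t$, and the output of $v$ if $i=t$. An algorithm that
takes at most $t$ rounds on $n$-node graphs defines such a table, with unused
entries filled arbitrarily.

For a set $F$ of $n$-node graphs, let $r(F)$ be the least number of rounds of a
protocol that solves $F$. It is finite, as the nodes can broadcast their whole
inputs. Let $R(n)$ be the maximum of $r(F)$ over all such $F$. Both $r$ and $R$
are computable: for $t=0,1,\dots$, run each of the finitely many tables on each
$n$-node graph.

\begin{lemma}\label{lem:hard}
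We have $R(n)\ge(n-10)/(2b)$, and hence $R(n)=\Omega(n/\log n)$.
\end{lemma}

\begin{proof}
Let $t=R(n)$. A $t$-round table has at most $2n\cdot2^{(n-1)(1+tb)}$ entries,
each of at most $n^2$ bits. Every set of $n$-node graphs is solved by one of
these tables, and different sets need different tables. So a table has at least
as many bits as there are graphs:
\[ 2n^3\cdot2^{(n-1)(1+tb)}\ge2^{n(n-1)/2}\,. \]
Since $2n^3\le2^{4(n-1)}$, this gives $5+tb\ge n/2$.
\end{proof}

\section{Time hierarchy}\label{sec:det}

Say that $L$ has \emph{exact complexity} $t(n)$ if an algorithm solves it in
$t(n)$ rounds and $r(L_n)=t(n)$ for all $n$. No algorithm for $L$ can then save
even one round, at any size $n$.

\begin{theorem}\label{thm:det}
For every computable $T\colon\N\to\N$, some decision problem has exact
complexity $\min\{T(n),R(n)\}$. If moreover $T(n)=O(n/\log n)$ and
$S(n)=o(T(n))$, then
\[ \clique(S(n))\subsetneq\clique(T(n))\,. \]
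\end{theorem}

\begin{proof}
For any set $F$ of $n$-node graphs and any $n$-node graph $H$, we have
\begin{equation}\label{eq:step}
r(F\cup\{H\})\le r(F)+1\,.
\end{equation}
Indeed, run an optimal protocol for $F$, and in one more round let each node
tell all others whether its neighbourhood in $G$ is the same as in $H$. Every
node now knows whether $G\in F$ and whether $G=H$.

Take a set of complexity $R(n)$ and build it from the empty set, one graph at a
time. The integer $r$ starts at $0$, ends at $R(n)$, and by~\eqref{eq:step}
never rises by more than $1$. It therefore takes the value
$t(n)=\min\{T(n),R(n)\}$ along the way.

Let $L_n$ be the lexicographically first set of $n$-node graphs with
$r(L_n)=t(n)$, and let $L=\bigcup_n L_n$. By exhaustive search, and without
communication, each node can find $L_n$ and the lexicographically first
$t(n)$-round protocol for it. The nodes then run that protocol. Thus $L$ is
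computable and has exact complexity $t(n)$.

For the second claim, the inclusion is immediate and $L\in\clique(T(n))$. As
$T(n)=O(n/\log n)$, Lemma~\ref{lem:hard} gives $t(n)=\Omega(T(n))$. Hence
$S(n)=o(t(n))$, and $L\notin\clique(S(n))$.
\end{proof}

\section{Nondeterminism}

\subsection{Nondeterministic complexity classes}

In a \emph{nondeterministic algorithm}, each node $v$ also receives a
\emph{certificate} $z_v$ of at most $s(n)$ bits, where $s$ is any computable
function fixed with the algorithm. The algorithm \emph{accepts} $G$ if some
choice of certificates makes all nodes output $1$. A problem $L$ is in
$\nclique(T(n))$ if an $O(T(n))$-round nondeterministic algorithm accepts
exactly the graphs in $L$.

\subsection{Local views}

Fix $n$ and an integer $\ell\ge1$. A \emph{record} for an $n$-node graph $G$
assigns an $\ell$-bit string to each ordered pair $(u,v)$ of distinct nodes, so
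that the first bit tells whether $\{u,v\}$ is an edge of $G$. A \emph{view}
consists of a node $v$ and an $\ell$-bit string for each of the $2(n-1)$ pairs
$(v,u)$ and $(u,v)$. Thus a record gives one view to each node, and the number
of possible views is
\begin{equation}\label{eq:views}
n\cdot2^{2(n-1)\ell}<2^{3n\ell}\,.
\end{equation}
For a set $W$ of views, let $F_W$ be the set of graphs that have a record whose
$n$ views all lie in $W$.

\begin{lemma}\label{lem:views}
If a nondeterministic algorithm takes at most $t$ rounds on $n$-node graphs and
$tb<\ell$, then the set of $n$-node graphs that it accepts is $F_W$ for some
$W$.
\end{lemma}

\begin{proof}
Read the string of $(u,v)$ as the input bit of $u$ for the pair $\{u,v\}$,
followed by the $t$ messages from $u$ to $v$; ignore any remaining bits. A view
of $v$ then specifies the input of $v$, its incoming messages and its outgoing
messages. Put the view in $W$ if there is a certificate $z_v$ with which $v$,
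given this input and these incoming messages, sends these outgoing messages and
outputs $1$.

An accepting execution on $G$ yields a record with all views in $W$.
Conversely, given such a record for $G$, choose for each $v$ a certificate
$z_v$ witnessing that its view is in $W$, and run the algorithm on $G$ with
these certificates. If all messages before some round are as recorded, then so
are the messages of that round, by the choice of the $z_v$. By induction the
execution follows the record, and all nodes output $1$.
\end{proof}

\subsection{Nondeterministic time hierarchy}

\begin{theorem}\label{thm:nondet}
If $T\colon\N\to\N$ is computable, $T(n)=O(n/\log n)$ and $S(n)=o(T(n))$, then
some decision problem lies in $\clique(T(n))\setminus\nclique(S(n))$.
\end{theorem}

\begin{proof}
Let $m=\min\{T(n)b,\lfloor n/2\rfloor\}$ and $\ell=\lfloor m/6\rfloor$, so that
$\ell=\Theta(T(n)\log n)$. For the finitely many $n$ with $\ell=0$, put
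$L_n=\emptyset$.

For the other $n$, define the \emph{block} of a graph as the $m\times(n-m)$
matrix of adjacencies between its first $m$ nodes and the rest. There are
$2^{m(n-m)}\ge2^{3n\ell}$ blocks, so by~\eqref{eq:views} there are more blocks
than views, and hence more sets of blocks than sets of views. Different sets of
blocks define different sets of graphs. Consequently, for some set $P$ of
blocks,
\[ L_n=\{G:\text{the block of $G$ is in $P$}\} \]
differs from every $F_W$. Choose the lexicographically first such $P$. It can
be computed from $n$ by a finite search, so $L=\bigcup_n L_n$ is a decision
problem.

To solve $L$, each node $v>m$ broadcasts its adjacencies to the first $m$
nodes, which takes $\lceil m/b\rceil\le T(n)$ rounds. Every node then tests
whether the block is in $P$. On the other hand, a nondeterministic algorithm
with $t=O(S(n))$ rounds has $tb<\ell$ for all large $n$. By
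Lemma~\ref{lem:views}, the $n$-node graphs that it accepts form a set $F_W$,
which is not $L_n$.
\end{proof}

A deterministic algorithm is a nondeterministic one with empty certificates, so
we also recover~\cite[Corollary~5]{KS}.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:nondet},
\[ \nclique(S(n))\subsetneq\nclique(T(n))\,. \]
\end{corollary}

\section{Conclusions}

\paragraph{The top of the hierarchy.}
If each node broadcasts its adjacencies to the next $\lfloor n/2\rfloor$ nodes
in cyclic order, all nodes learn the graph. Together with Lemma~\ref{lem:hard},
this gives
\[ \frac{n-10}{2b}\le R(n)\le\Bigl\lceil\frac{n}{2b}\Bigr\rceil\,. \]
So with $b$-bit messages, each additional deterministic round makes new sets of
$n$-node graphs solvable, until all are solvable after $n/(2b)+O(1)$ rounds.

\paragraph{Explicit problems.}
Each proof still contains one counting step, and the separating problems are
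found by exhaustive search, as in~\cite{KS}. The proofs give no lower bound for
a natural problem, and they do not settle the question from~\cite{KS} of
whether $\clique(1)\ne\nclique(1)$.

\end{document}
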